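\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PG}{\Pi_{\mathsf G}}
\newcommand{\PD}{\Pi_{\mathsf D}}
\newcommand{\term}[1]{\emph{#1}}

\title{Self-Auditing Bait: Measuring Exposure from Alerts under Unknown Fixed-Price Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A defender who plants decoys sees the attacks that hit them and misses the attacks that succeed. This paper determines when the first reveal the second. The defender commits to an appearance policy. An attacker with known payoffs meets one object and may privately buy one test from an arbitrary, unknown menu, at a price that depends on neither the object nor its appearance. Averaged uniformly over beliefs, the attacker's loss from rejecting genuine objects always equals its loss from using decoys. Suppose that test prices have a known positive floor and that the policy leaves something open to attack. Expected alerts then determine expected compromises if and only if genuine objects have constant density across the beliefs at which testing could pay, and some decoys look too safe to be worth testing. The number of intruders need not be known. If that number is known but tests may be free, the least attainable measurement error falls exponentially in the number of decoys per protected object, and its exact asymptotic form is obtained. The same uniform policies also guarantee the largest possible fraction of optimal protection, asymptotically as the price floor vanishes.
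\end{abstract}

\newpage

\section{Introduction}

Models of persuasion usually take for granted that the sender can find out what the receiver does. Suppose instead that the action is visible in one state only, and that the receiver can pay in private to learn which state it faces. The sender's data then come from exactly the cases that the receiver is trying to recognise. Can those data say anything about the other cases?

Honeytokens pose this question. A false credential raises an alert when an intruder uses it, while the use of a stolen genuine credential may pass unnoticed. An intruder who can \term{fingerprint} credentials before using them avoids some of the false ones. \citet{gans2026} models the defender as a sender who chooses how genuine objects and decoys look, and solves the design problem for a perfect test of known price. He finds that cheaper testing can reduce alerts while genuine compromise stays the same, so that alerts are an unreliable guide to exposure. He does not take up identification. Yet a defender seldom knows which tests an intruder owns or what they cost, and alerts may be its only evidence.

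This paper shows that the reliability of alerts is itself a matter of design, and characterises the designs that achieve it. The setting is Gans's single-object encounter with his general class of diagnostic menus. The defender commits to an appearance policy and knows the attacker's gain from a genuine object and loss from a decoy. The attacker buys at most one test and responds optimally. Tests may have any outcomes and any accuracy, but an object's appearance does not affect their accuracy, and neither its appearance nor its state affects their price. The defender does not know the menu.

The starting point is an identity. Compare the attacker with one who learns the state for free. The shortfall is zero when the object is certainly genuine, and zero again when it is certainly a decoy. As the probability of a decoy rises between these extremes, mistakes on decoys receive more weight and mistakes on genuine objects receive less. The price of a test is paid in both states and drops out. Averaged uniformly over beliefs, the two kinds of mistake must therefore cost the same. One kind raises alerts. The other kind, a genuine object left alone, is what the defender wants to count.

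The defender can carry out this average by spreading genuine objects evenly over a range of beliefs, adding at each belief the number of decoys that makes it correct. Call this a \term{ladder}. When test prices have a known positive floor, a ladder covering the beliefs at which testing could pay, together with a group of objects too safe to test, makes a weighted count of alerts an unbiased estimate of the number of genuine compromises. The weights depend on neither the menu nor the number of intruders. The main theorem adds the converse. Any uneven distribution of genuine objects over the testing range admits two attackers who raise the same alerts at every belief and do different amounts of damage.

Without a price floor, exact measurement of a protective design would require infinitely many decoys. When the number of encounters is known, however, the smallest worst-case error falls exponentially in the number of decoys per protected object. Ladders attain both the exponent and the leading constant. With four decoys per genuine object, alerts locate the compromised fraction in an interval about 0.7 percentage points wide, whatever the menu.

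Ladders also arise when the objective is security. Consider a defender who knows only a price floor $k$ and wants to protect as large a fraction as possible of what it could protect if it knew the attacker. With decoy share $q$, the best guarantee is asymptotically $q/\ln(1/k)$ as $k\to0$, and an exactly measurable ladder attains it. The paper also solves the maxmin problem of a defender who has observed the alerts generated by Gans's attacker but cannot tell which menu produced them. Its solution replaces his protected pool with a ladder or dispenses with protection.

The closest work is \citet{gans2026}, from which the model is taken. Persuasion \citep{kamenica2011} of a receiver who can acquire information is also studied by \citet{bizzotto2020}, \citet{matyskova2023} and \citet{lukyanov2026}, in each case with an acquisition technology, or a distribution of costs, known to the sender. The last of these finds a different cancellation: with uniformly distributed decision thresholds, perfect verification leaves total acceptance unchanged. \citet{hu2021} and \citet{dworczak2022} allow unknown outside information that the receiver does not choose or pay for. \citet{babichenko2022} obtain logarithmic guarantees against unknown preferences, and the averaging argument behind the logarithm here is familiar from prior-free pricing. \citet{chassang2019} share the aim of designing a policy so that reports reveal unobserved wrongdoing.

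The identity uses standard tools: the envelope theorem \citep{milgrom2002} and the supporting lines of a concave loss function \citep{savage1971}. For a single free test it reduces to the known relation between the two error rates of a calibrated score \citep{kleinberg2017}. Revealed-preference analyses of costly information use choices observed in every state \citep{caplin2015,caplin2020}, and \citet{denti2022} examine costs that do not depend on the prior. The contribution here is to treat choices observed in one state only, with the test and its price hidden and varying with the belief, and to characterise and optimise the designs under which the missing choices can be recovered.

Related security research lets attackers probe hosts with a known technology \citep{pibil2012}. \citet{kovarik2025} discuss a parallel difficulty in evaluating artificial agents that can partly distinguish tests from deployment.

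\section{Appearance design and alerts}\label{sec:model}

An attacker encounters one object, which is a trap ($\mathsf D$) with probability $q\in(0,1)$ and genuine ($\mathsf G$) otherwise. Attacking yields $A>0$ on a genuine object and $-H<0$ on a trap. Abstaining yields zero. In Gans's notation, $A=v-c$ and $H=c+\ell$. The participation boundary, the value of perfect information and its maximum are
\[
\widehat\mu\triangleq\frac{A}{A+H},\qquad
\mathcal I(\mu)\triangleq\min\{\mu H,(1-\mu)A\},\qquad
\bar k\triangleq\mathcal I(\widehat\mu).
\]

The defender commits to a \term{design}: a distribution $\Pi$, with mean $q$, of the posterior probability $\mu$ of a trap. Appearances are identified with the posteriors they induce. Genuine objects and traps are distributed across appearances according to
\[
\PG(d\mu)\triangleq(1-\mu)\Pi(d\mu),\qquad \PD(d\mu)\triangleq\mu\,\Pi(d\mu).
\]
Each unit of genuine mass at $\mu<1$ thus requires $\mu/(1-\mu)$ traps. Objects not needed elsewhere can be \term{revealed}, by being assigned posterior zero or one.

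A \term{ladder} of height $\lambda$ on an interval gives $\PG$ constant density $\lambda$ there. The \term{ladder design} $\Pi^{\lambda,z}$ consists of a ladder on $(0,z)$, where $z<1$, and reveals all other objects. It is feasible when
\begin{equation}
\lambda z\leq1-q,\qquad \lambda\,[-\ln(1-z)-z]\leq q.
\label{eq:feasible}
\end{equation}

After seeing the appearance, the attacker may privately acquire at most one diagnostic from a menu. A diagnostic consists of two signal laws, one for each state, and a non-negative price. The laws do not depend on the appearance, and the price depends on neither the appearance nor the state. A fixed battery of checks counts as one diagnostic. The menu has \term{floor} $k$ if every price is at least $k$.

A \term{plan} is a possibly random choice of diagnostic and attack rule. Let the plan used at $\mu$ attack a genuine object with probability $\alpha(\mu)$, attack a trap with probability $\beta(\mu)$, and have expected price $\kappa(\mu)$. When the trap probability is $x$, its loss relative to free perfect information is
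\begin{equation}
e_\mu(x)\triangleq(1-x)A[1-\alpha(\mu)]+xH\beta(\mu)+\kappa(\mu).
\label{eq:loss}
\end{equation}
Write $\Lambda(x)$ for the infimum of this loss over all available plans. An \term{attacker} is a menu together with a Borel choice of plans that is optimal at every posterior, so that $e_\mu(\mu)=\Lambda(\mu)$. Ties may be broken in any way. Call $\beta$ the attacker's \term{alert curve}. A population with common payoffs and different menus is handled by averaging the curves.

\term{Exposure}, trap activation and \term{protection} per encounter are
\[
G\triangleq\int\alpha\,d\PG,\qquad T\triangleq\int\beta\,d\PD,\qquad P\triangleq1-q-G.
\]
The defender's payoff is $BT-LG$, where $B,L>0$. The defender knows $A$ and $H$ and sees the appearance of every activated trap. It does not see the menu, the tests purchased or the attacks on genuine objects.

\section{The alert--exposure identity}\label{sec:identity}

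The slope of the loss \eqref{eq:loss} is
\[
\sigma(\mu)\triangleq H\beta(\mu)-A[1-\alpha(\mu)].
\]
It involves the two attack probabilities and does not involve the unobserved price.

\begin{theorem}\label{thm:identity}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For every attacker,
\begin{equation}
A\int_0^1[1-\alpha(\mu)]\,d\mu=H\int_0^1\beta(\mu)\,d\mu.
\label{eq:identity}
\end{equation}
For any Borel choice of plans, optimal or not, the two sides differ by at most $\sqrt{2(A+H)\varepsilon}$, where $\varepsilon\triangleq\int_0^1[e_\mu(\mu)-\Lambda(\mu)]\,d\mu$ is the average regret. The constant is sharp.

\item Borel functions $\alpha,\beta:[0,1]\to[0,1]$ are generated by some attacker if and only if \eqref{eq:identity} holds, $\sigma$ is non-increasing, and
\begin{equation}
\int_0^\mu\sigma(x)\,dx\geq(1-\mu)A[1-\alpha(\mu)]+\mu H\beta(\mu)
\quad\text{for every }\mu\in[0,1].
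\label{eq:price}
\end{equation}
For every attacker, the left side of \eqref{eq:price} equals $\Lambda(\mu)$.
\end{enumerate}
\end{theorem}

\noindent For an example, take a perfect test at price $k<\bar k$. The attacker attacks blindly below $\mu_-(k)\triangleq k/H$, abstains above $\mu_+(k)\triangleq1-k/A$, and tests in between. Both sides of \eqref{eq:identity} equal $k$. Alerts and rejections occur at opposite ends of the belief interval, so the identity would be invisible in any single pool.

Part (ii) describes everything that an alert curve reveals. At an individual posterior this can be very little.

\begin{corollary}\label{cor:step}
Let $0<m\leq\widehat\mu$. A function $\alpha:[0,1]\to[0,1]$ is generated by an attacker with alert curve $\one_{[0,m]}$ if and only if $\alpha=1$ on $[0,m]$, $\alpha$ is non-increasing, and $\int_m^1(1-\alpha)\,d\mu=Hm/A$.
\end{corollary}

\noindent One such attacker owns a perfect test at price $Hm$. Another owns a free test that never clears a trap and clears a genuine object with probability $1-Hm/[A(1-m)]$. Their alert curves coincide. From a pool just above $\mu_+(Hm)$ the first takes nothing, while for small $m$ the second takes nearly every genuine object. No experiment with appearances can tell them apart. The defender needs a design under which the difference does not matter.

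\section{Self-auditing designs}\label{sec:audit}

Suppose that menus have a known floor $k\in(0,\bar k)$, and write $\mu_\pm$ for $\mu_\pm(k)$. Testing can occur only on $[\mu_-,\mu_+]$. The expected number $N\geq0$ of encounters is unknown. The \term{alert record} is the measure $N\beta\,d\PD$, which gives expected alerts by appearance. A design is \term{self-auditing at floor $k$} if the alert record determines the expected number $NG$ of genuine compromises, across all $N$ and all attackers with floor $k$. If $\PG([0,\mu_+])=0$, nothing is ever attacked, so that case is set aside.

\begin{theorem}\label{thm:audit}
Let $0<k<\bar k$ and $\PG([0,\mu_+])>0$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The design is self-auditing at floor $k$.
\item $\Pi((0,\mu_-))>0$, and on $(\mu_-,\mu_+]$ the measure $\PG$ equals $\lambda$ times Lebesgue measure for some $\lambda\geq0$.
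\item There is a bounded Borel function $w$ such that $G=\int w\beta\,d\PD$ for every attacker with floor $k$.
\end{enumerate}
When they hold, one may take
\begin{equation}
w(\mu)=
\begin{cases}
\PG([0,\mu_+])\big/\PD((0,\mu_-)),&0<\mu<\mu_-,\\[4pt]
-\dfrac{H(1-\mu)}{A\mu},&\mu_-<\mu\leq\mu_+,\\[8pt]
0,&\text{otherwise}.
\end{cases}
\label{eq:weights}
\end{equation}
If the uniformity condition in (ii) fails, there are two attackers with floor $k$, each owning at most two diagnostics, that have identical alert curves and different exposures.
\end{theorem}

\noindent The two kinds of alert play different roles. Objects below $\mu_-$ are attacked blindly by everyone, so their alerts count arrivals. Alerts on the ladder receive negative weight, because an attacker who makes mistakes on traps must also be leaving genuine objects alone. With arrivals held fixed, a fall in the ladder's weighted alerts signals a rise in exposure of a known size.

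The case $\lambda=0$ keeps every object out of the testing range. When the floor is low, this leaves little scope for either bait or protection. A defender who uses any part of that range, and wants exact measurement, must use all of it evenly. Learning the entire alert curve in advance would not relax this requirement.

Now remove the floor and suppose that the number of encounters is known. Some such knowledge is needed, since the owner of a free perfect test need never raise an alert. The \term{ambiguity} $\Delta(\Pi)$ is the supremum of the difference in exposure between two attackers whose alert curves agree $\PD$-almost everywhere. Full revelation has no ambiguity, but it protects nothing. Say that a design \term{shields} $p$ if $\PG((\widehat\mu,1])\geq p$, so that it protects at least $p$ against an attacker who cannot test.

\begin{theorem}\label{thm:frontier}
Allow arbitrary non-negative prices.
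\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Under a feasible ladder design $\Pi^{\lambda,z}$, every attacker satisfies
\begin{equation}
0\leq G-\left[1-q-\frac{\lambda H}{A}\int_0^z\beta(\mu)\,d\mu\right]\leq\lambda(1-z).
\label{eq:ladder}
\end{equation}
Hence $\Delta(\Pi^{\lambda,z})\leq\lambda(1-z)$.

\item Fix $q$, $A$ and $H$. Every design that shields some $p>0$ has positive ambiguity. As $p\downarrow0$,
\begin{equation}
\inf_{\Pi\text{ shields }p}\Delta(\Pi)
=(1+o(1))\,\frac{p}{1-\widehat\mu}\,
\exp\left(-1-\frac{q(1-\widehat\mu)}{p}\right),
\label{eq:frontier}
\end{equation}
and ladder designs attain this asymptotic value.

\item A design with at most $K$ posteriors that shields $p$ has ambiguity at least $p/(2K+2)$. A feasible design that puts genuine mass $\lambda/K$ at each of $1/K,\ldots,(K-1)/K$ and reveals the other objects has ambiguity at most $\lambda(A+H)/(AK)$.
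\end{enumerate}
\end{theorem}

\noindent A ladder cannot reach posterior one, because the required number of traps diverges. The divergence is only logarithmic, which is why the error is exponentially small. For example, let $q=4/5$, $z=0.993$ and $\lambda=1/(5z)$. Every genuine object is then on the ladder, and \eqref{eq:ladder} confines the compromised fraction $G/(1-q)$ to an interval of width about $0.007$. If $A=H$, this design shields almost half of the genuine objects. Pooling would shield all of them, but its silence would be consistent with any compromised fraction from zero to one.

\section{Optimal appearance under unknown verification}\label{sec:optimal}

Uniformity could be costly if it conflicted with protection. Consider a defender who wants to minimise exposure and knows only a price floor. For an attacker $a$, let $P(\Pi,a)$ be the protection achieved by $\Pi$, and let $P^*(a)\triangleq\sup_\Pi P(\Pi,a)$. The \term{guarantee} of a design is
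\[
\rho_k(\Pi)\triangleq\inf_{a\text{ with floor }k}\frac{P(\Pi,a)}{P^*(a)}.
\]
The denominator is positive because some genuine objects can always be placed above $\mu_+(k)$.

\begin{theorem}\label{thm:guarantee}
Fix $q$, $A$ and $H$. As $k\downarrow0$,
\[
\sup_\Pi\rho_k(\Pi)=(1+o(1))\,\frac{q}{\ln(1/k)}.
\]
This asymptotic value is attained by ladder designs that are self-auditing at floor $k$.
\end{theorem}

\noindent By this criterion, exact measurement is asymptotically free. No design can protect more than the area $\int_0^1(1-\alpha)\,d\mu$, and a long ladder collects almost the fraction $\lambda$ of that area wherever the attacker puts it. Conversely, a design must be ready for test prices of every order of magnitude, and each order of magnitude uses up a similar number of traps.

A defender with a history of alerts knows more than a floor. Suppose it has learnt that the alert curve is $\one_{[0,m]}$, the curve generated by a perfect test at price $Hm$. It evaluates each design against the least favourable attacker in Corollary~\ref{cor:step}. Put
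\[
n\triangleq1-\frac{Hm}{A},\qquad \tau(z)\triangleq\int_m^z\frac{\mu}{1-\mu}\,d\mu.
\]

\begin{proposition}\label{prop:maxmin}
Let $0<m<\widehat\mu$. The largest payoff $BT-LG$ that a design guarantees against all attackers with alert curve $\one_{[0,m]}$ is $-L(1-q)$ plus
\begin{equation}
\max_{b,\lambda\geq0,\ n\leq z<1}\ \bigl\{Bmb+L\lambda(z-n)\bigr\}
\quad\text{subject to}\quad
\begin{cases}
(1-m)b+\lambda(z-m)\leq1-q,\\
mb+\lambda\tau(z)\leq q.
\end{cases}
\label{eq:maxmin}
\end{equation}
Given a maximiser, an optimal design assigns probability $b$ to posterior $m$, builds a ladder of height $\lambda$ on $(m,z)$, and reveals the other objects. If $BA\geq LH$, some maximiser has $\lambda=0$. If $BA<LH$ and $q>m$, every maximiser has $\lambda>0$.
\end{proposition}

\noindent The pool at $m$ is Gans's under-calibrated bait. Its benefit is observed, so it survives ignorance of the menu. His protected pool at $n$ does not, because some attacker with the same alerts takes every genuine object in it. When $BA>LH$, Gans's defender switches from bait to protection once testing is cheap enough. A maxmin defender who sees only alerts gains nothing from that switch at any price. When $BA<LH$ and $q>m$, protection remains worthwhile, and a ladder supplies it.

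\section{Repeated use and weaker assumptions}\label{sec:repeated}

The weights \eqref{eq:weights} do not depend on the menu, so they remain valid as fingerprinting improves. Let each encounter draw a fresh object independently of the past. The attacker in each encounter may depend arbitrarily on the preceding history, provided it has floor $k$ and maximises its payoff from that encounter.

\begin{corollary}\label{cor:repeated}
Suppose the design satisfies the conditions of Theorem~\ref{thm:audit}. Over the first $N$ encounters, let $C_N$ be the number of genuine compromises and let $\widehat C_N$ be the sum of the weights \eqref{eq:weights} over all alerts. Then
\[
\E[\widehat C_N-C_N]=0,\qquad
\E[(\widehat C_N-C_N)^2]\leq N\left(1+\int w^2\,d\PD\right).
\]
\end{corollary}

\noindent The alert log therefore tracks realised compromise with an error of order $\sqrt N$, and the defender need not observe $N$. The constant can be large when the floor is low, because the traps that count arrivals are then rare.

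Two assumptions behind the identity are substantive. The first is that $H/A$ is known. If attackers differ in this ratio, \eqref{eq:identity} holds for each of them, and bounds on the ratio give only bounds on average rejection. The second is that a test costs the same in both states, which can fail when probing stops at the first suspicious result. If a perfect test is free on a trap and costs $k\in(0,A)$ on a genuine object, the attacker rejects no genuine object at any $\mu<1$, yet attacks blindly when $\mu H<(1-\mu)k$.

Both assumptions can be dropped if the defender can vary stakes. Fix a pool at $\mu\in(0,1)$. Independently of the state, and without changing its fingerprint, let an object credibly display a premium $s\in[0,\eta]$ paid if it is attacked and genuine, and a reward $y\in[0,Y]$ paid if it is attacked and a trap. Attackers value both payments linearly. Each has its own $A>0$, its own $H<Y$, and its own set of plans, which includes blind attack. Plans may test sequentially at any non-negative expected cost. Let $\bar\alpha(s,y)$ and $\bar\beta(s,y)$ be the optimal attack probabilities, integrated over a population of unknown finite mass.

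\begin{proposition}\label{prop:stakes}
Under these assumptions, for every $\eta>0$,
\[
\frac1\eta\int_0^\eta\bar\alpha(s,0)\,ds
=\bar\beta(0,Y)-\frac{\mu}{(1-\mu)\eta}\int_0^Y\bigl[\bar\beta(\eta,y)-\bar\beta(0,y)\bigr]\,dy.
\]
\end{proposition}

\noindent The left side is the rate of attack on the pool's genuine objects under a small random premium. The right side involves only alerts, and rewards need be offered on only a small share of objects. This is an application of the symmetry of cross-price effects, which \citet{allen2019} also use for identification. Its drawback is that some intruders must be paid enough to welcome detection. The earlier results require no payments.

\section{Conclusion}

Against fixed-price fingerprinting by attackers with known payoffs, the mistakes that a defender sees and those that it cannot see balance on average across beliefs. Given a price floor, alerts measure exposure exactly when the design performs that average and includes a pool that counts arrivals. Without a floor, the average can be approximated with an error that is exponentially small in the number of traps per shielded object. The same even spread of genuine objects gives the asymptotically best protection guarantee against an unknown menu.

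The analysis retains public commitment, unrestricted appearances and one candidate per encounter. It does not cover an attacker who searches across objects, or a patient attacker who deliberately triggers traps to distort the estimate. The regret bound in Theorem~\ref{thm:identity} limits the distortion available at a given cost, but the resulting dynamic game remains open.

\newpage
\appendix
\section{Appendix: Proofs}

Two observations are used repeatedly. First, write $S(x)\triangleq\PG((x,1])$. Since $\mu/(1-\mu)=\int_0^\mu(1-x)^{-2}dx$ and $\PG(\{1\})=0$, Tonelli's theorem gives
\begin{equation}
q\geq\int_{[0,1)}\frac{\mu}{1-\mu}\,d\PG=\int_0^1\frac{S(x)}{(1-x)^2}\,dx.
\label{eq:budget}
\end{equation}
Second, consider a binary diagnostic that clears a genuine object with probability $\alpha$ and a trap with probability $\beta\leq\alpha$. At trap probability $x$, ignoring its result loses at least $\mathcal I(x)$. Attacking only uncleared objects loses at least $(1-x)A\alpha+xH(1-\beta)\geq\mathcal I(x)$. Neither improves on acting without a test. To verify optimality within a menu of such diagnostics, it is therefore enough to compare blind attack, abstention, and the plans that attack exactly the cleared objects.

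\subsection{Theorem \ref{thm:identity}}

\begin{proof}
(i) Extend each plan's loss affinely to $\mathbb R$, and extend $\Lambda$ as the infimum of these functions. Each has slope in $[-A,H]$ and is non-negative on $[0,1]$. Blind attack and abstention have losses $Hx$ and $A(1-x)$. Thus $\Lambda$ is concave and Lipschitz, with $\Lambda(x)\leq\min\{Hx,A(1-x)\}$ everywhere. Moreover, $\Lambda(x)=Hx$ for $x\leq0$ and $\Lambda(x)=A(1-x)$ for $x\geq1$.

For any real $\delta$, $\Lambda(\mu-\delta)\leq e_\mu(\mu-\delta)=e_\mu(\mu)-\delta\sigma(\mu)$. Integration gives
\[
\delta\int_0^1\sigma\,d\mu\leq\varepsilon+\int_0^1[\Lambda(\mu)-\Lambda(\mu-\delta)]\,d\mu.
\]
The last integral equals $\int_{1-\delta}^1\Lambda-\int_{-\delta}^0\Lambda$ if $\delta\geq0$, and $\int_0^{|\delta|}\Lambda-\int_1^{1+|\delta|}\Lambda$ if $\delta<0$. In both cases it is at most $(A+H)\delta^2/2$. Choosing $\delta=(A+H)^{-1}\int_0^1\sigma$ yields
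\[
\left(\int_0^1\sigma\,d\mu\right)^2\leq2(A+H)\varepsilon.
\]
This is the stated bound, and $\varepsilon=0$ gives \eqref{eq:identity}. For sharpness, take the empty menu and attack exactly when $\mu\leq\widehat\mu+\delta$, where $0<\delta<1-\widehat\mu$. Then $\int_0^1\sigma=(A+H)\delta$ and $\varepsilon=(A+H)\delta^2/2$.

(ii) For an attacker, $e_\mu$ lies above $\Lambda$ and touches it at $\mu$, so $\sigma(\mu)$ is a supergradient of $\Lambda$. Hence $\sigma$ is non-increasing and $\Lambda(\mu)=\int_0^\mu\sigma$. Inequality \eqref{eq:price} then says that $\kappa(\mu)\geq0$.

Conversely, suppose the three conditions hold, and let $F(\mu)\triangleq\int_0^\mu\sigma$. This function is concave, vanishes at zero and one, and has slopes in $[-A,H]$. Hence $F\leq\mathcal I$. For $0<\mu<1$, \eqref{eq:price} gives $[1-\alpha(\mu)+\beta(\mu)]\,\mathcal I(\mu)\leq\mathcal I(\mu)$, so $\beta(\mu)\leq\alpha(\mu)$. The same order holds at the endpoints, where \eqref{eq:price} gives $\alpha(0)=1$ and $\beta(1)=0$.

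For each $\mu$, offer a binary diagnostic with clearing probabilities $\alpha(\mu)$ and $\beta(\mu)$, priced at the slack in \eqref{eq:price}. Following it loses $F(\mu)+\sigma(\mu)(x-\mu)$ at $x$. By concavity this is at least $F(x)$, with equality at $x=\mu$. Blind attack and abstention also lose at least $F(x)$. Following diagnostic $\mu$ is therefore optimal at posterior $\mu$.
\end{proof}

\subsection{Corollary \ref{cor:step}}

\begin{proof}
For $\mu\leq m$, the left side of \eqref{eq:price} is at most $\mu H$, which forces $\alpha(\mu)=1$. Above $m$, $\sigma=-A(1-\alpha)$, so $\alpha$ is non-increasing. The integral condition is \eqref{eq:identity}.

Conversely, the stated conditions give \eqref{eq:identity} and make $\sigma$ non-increasing. Condition \eqref{eq:price} holds with equality on $[0,m]$. For $\mu>m$,
\[
\int_0^\mu\sigma=A\int_\mu^1(1-\alpha)\geq(1-\mu)A[1-\alpha(\mu)].
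\]
Theorem~\ref{thm:identity}(ii) applies.
\end{proof}

\subsection{Theorem \ref{thm:audit}}

\begin{proof}
\emph{(ii) implies (iii).} Any purchase loses at least $k$. Blind attack is therefore uniquely optimal below $\mu_-$, and abstention is uniquely optimal above $\mu_+$. At $\mu_-$, blind attack loses exactly $k$, while abstention and any purchase followed by a possible rejection of a genuine object lose more. Thus $\alpha(\mu_-)=1$.

Posteriors outside $[\mu_-,\mu_+]$ contribute $A(1-\mu_+)=k$ to the left side of \eqref{eq:identity} and $H\mu_-=k$ to the right side. The identity consequently holds with both integrals restricted to $[\mu_-,\mu_+]$. Hence
\[
G=\PG([0,\mu_+])-\lambda\int_{\mu_-}^{\mu_+}(1-\alpha)\,d\mu
=\PG([0,\mu_+])-\frac{\lambda H}{A}\int_{\mu_-}^{\mu_+}\beta\,d\mu.
\]
This equals $\int w\beta\,d\PD$, because $\beta=1$ on $(0,\mu_-)$ and $\PD$ has density $\lambda\mu/(1-\mu)$ on $(\mu_-,\mu_+]$.

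\emph{(iii) implies (i).} Integrating $w$ against the alert record gives $NG$.

\emph{(i) implies (ii).} Consider the attacker who owns a perfect test at price $k$ and uses it on $[\mu_-,\mu_+]$. Its exposure is $\PG([0,\mu_+])>0$. If $\Pi((0,\mu_-))=0$, its alert record is zero for every $N$, contradicting (i).

It remains to prove uniformity. The argument uses only that attackers with floor $k$, at most two diagnostics and identical alert curves have equal exposure. It therefore also proves the theorem's last statement. First, letting the attacker just described abstain at $\mu_+$ leaves its alert curve unchanged. Hence $\PG(\{\mu_+\})=0$.

Next fix $k'\in(k,\bar k)$, and put $m=\mu_-(k')$ and $n=\mu_+(k')$. Let the first attacker own a perfect test at price $k'$. It attacks blindly on $[0,m]$, tests on $(m,n]$ and abstains on $(n,1]$. Protection is $S(n)$.

Choose $x\in(m,n)$ and $y\in(n,1)$, and put $\theta=(y-n)/(y-x)$, so that $n=\theta x+(1-\theta)y$. The second attacker owns the same perfect test and one more diagnostic. The latter never clears a trap, clears a genuine object with probability $1-\theta$, and costs $k'-A\theta(1-x)$. This price exceeds $k$ when $y$ is close enough to $n$. Following the additional diagnostic at $\mu$ loses
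\[
k'-A\theta(\mu-x).
\]
This line has slope in $(-A,0)$. It meets the perfect test's loss $k'$ at $x$ and the abstention loss $A(1-\mu)$ at $y$. It is thus optimal to attack blindly on $[0,m]$, use the perfect test on $(m,x]$, use the additional diagnostic on $(x,y]$, and abstain on $(y,1]$. Protection is $\theta[S(x)-S(y)]+S(y)$.

Both alert curves equal $\one_{[0,m]}$. Therefore
\[
S(n)=\theta S(x)+(1-\theta)S(y),
\]
which says that $(x,S(x))$ lies on the line through $(n,S(n))$ and $(y,S(y))$. For any two points of $(m,n)$, one value of $y$ serves for both. The chord from $(x,S(x))$ to $(n,S(n))$ thus has a slope independent of $x$, and $S$ is affine on $(m,n)$. As $k'\downarrow k$, these nested intervals increase to $(\mu_-,\mu_+)$, so $S$ is affine there. Together with $\PG(\{\mu_+\})=0$, this is the required uniformity.
\end{proof}

\subsection{Theorem \ref{thm:frontier}}

\begin{proof}
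(i) Revealed genuine objects are attacked, so $G=1-q-\lambda\int_0^z(1-\alpha)$. Theorem~\ref{thm:identity}(ii) gives
\[
H\int_0^z\beta-A\int_0^z(1-\alpha)=\Lambda(z)\in[0,A(1-z)],
\]
and \eqref{eq:ladder} follows. Since $\PD$ has positive density on $(0,z)$, alert curves that agree $\PD$-almost everywhere give the same $\int_0^z\beta$.

(ii) Fix a design with ambiguity $\Delta$ and a point $x\in(0,1)$. Put $m=\mathcal I(x)/H$ and $r=\mathcal I(x)/A=Hm/A$. Then $m\leq\min\{x,\widehat\mu\}$ and $r\leq\min\{1-x,1-\widehat\mu\}$. By Corollary~\ref{cor:step}, both
\[
1-\alpha=\frac{r}{1-x}\one_{(x,1]}
\qquad\text{and}\qquad
1-\alpha=\frac{r}{1-\widehat\mu}\one_{(\widehat\mu,1]}
\]
are generated by attackers with alert curve $\one_{[0,m]}$. Comparing their exposures gives
\begin{equation}
\frac{\mathcal I(x)}{A}\left|\frac{S(x)}{1-x}-\frac{S(\widehat\mu)}{1-\widehat\mu}\right|\leq\Delta.
\label{eq:distance}
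\end{equation}

Suppose the design shields $p$. Put $\lambda_0=p/(1-\widehat\mu)$, $R=q/\lambda_0$ and $\delta=\Delta/\lambda_0$. By \eqref{eq:distance}, $S(x)/(1-x)\geq\lambda_0[1-A\delta/\mathcal I(x)]_+$, where $[\,\cdot\,]_+$ denotes the positive part. Substitution in \eqref{eq:budget} yields
\[
R\geq\Phi(\delta)\triangleq\int_0^1\left[1-\frac{A\delta}{\mathcal I(x)}\right]_+\frac{dx}{1-x}.
\]
The function $\Phi$ is non-increasing and $\Phi(0)=\infty$, so $\Delta>0$. As $\delta\downarrow0$, the integral over $(0,\widehat\mu)$ tends to $-\ln(1-\widehat\mu)$ by monotone convergence. For $\delta<1-\widehat\mu$, the integral over $(\widehat\mu,1)$ is
\[
\int_{\widehat\mu}^{1-\delta}\left[\frac1{1-x}-\frac{\delta}{(1-x)^2}\right]dx
=\ln\frac{1-\widehat\mu}{\delta}-1+\frac{\delta}{1-\widehat\mu}.
\]
Thus $\Phi(\delta)=\ln(1/\delta)-1+o(1)$. For any fixed $\gamma\in(0,1)$ and all large $R$, it follows that $\Phi(\gamma e^{-1-R})>R$. Every design that shields $p$ then has $\Delta>\gamma\lambda_0e^{-1-R}$. Since $R\to\infty$ as $p\downarrow0$, this proves the lower bound in \eqref{eq:frontier}.

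For the upper bound, fix $\gamma>1$. Put $\zeta=\gamma e^{-1-R}$, $z=1-\zeta$ and $\lambda=p/(z-\widehat\mu)=\lambda_0(1+O(\zeta))$. The ladder shields $p$ and uses trap mass
\[
\lambda[-\ln\zeta-z]=\lambda_0(1+O(\zeta))(R-\ln\gamma+\zeta).
\]
Because $R\zeta\to0$, this is at most $\lambda_0R=q$ for small $p$. The other constraint in \eqref{eq:feasible} holds because $\lambda\to0$. By part (i), the ambiguity is at most $\lambda\zeta=(1+o(1))\gamma\lambda_0e^{-1-R}$. Let $\gamma\downarrow1$.

(iii) For $x\in[\widehat\mu,1)$, \eqref{eq:distance} places $S(x)$ within $\Delta$ of $S(\widehat\mu)(1-x)/(1-\widehat\mu)$. With at most $K$ posteriors, $S$ is constant on an open subinterval of $(\widehat\mu,1)$ of length at least $(1-\widehat\mu)/(K+1)$. The linear function varies by at least $p/(K+1)$ across that subinterval, so $2\Delta\geq p/(K+1)$.

For the equally spaced design, protection is
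\[
\frac{\lambda}{AK}\sum_{j=1}^{K-1}\bigl[H\beta(j/K)-\sigma(j/K)\bigr],
\]
and every $\beta(j/K)$ is observed. Since $\sigma$ is non-increasing with integral zero, $\sum_{j=1}^K\sigma(j/K)\leq0\leq\sum_{j=0}^{K-1}\sigma(j/K)$. Hence $\sum_{j=1}^{K-1}\sigma(j/K)\in[-H,A]$, which gives the bound.
\end{proof}

\subsection{Theorem \ref{thm:guarantee}}

\begin{proof}
Write $J\triangleq\ln(1/k)$ and take $k$ small. For any attacker $a$, put $M\triangleq\int_0^1(1-\alpha)$. By Theorem~\ref{thm:identity},
\[
(1-\mu)A[1-\alpha(\mu)]\leq\Lambda(\mu)=-\int_\mu^1\sigma\leq AM.
\]
Integrating against any design shows that $P^*(a)\leq M$.

Set $z=1-k/(AJ)$ and $\lambda=q/[-\ln(1-z)-z]=(1+o(1))q/J$. For small $k$, the design $\Pi^{\lambda,z}$ is feasible and $z>\mu_+$, so it is self-auditing by Theorem~\ref{thm:audit}. An attacker with floor $k$ abstains above $\mu_+$, which gives $M\geq k/A$. Therefore
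\[
P(\Pi^{\lambda,z},a)\geq\lambda[M-(1-z)]\geq\lambda(1-1/J)M\geq\lambda(1-1/J)P^*(a).
\]
This proves the lower bound on the guarantee.

For the upper bound, fix any design $\Pi$. Choose $\mu^\circ\in(1/(HJ),2/(HJ))$ that is not an atom of $\Pi$. For $x\in[kJ,1/J]$, let attacker $a_x$ own two diagnostics. The first is perfect and costs $x$. The second costs $k$, clears a genuine object with probability $1-(x-k)/A$, and clears a trap with probability $(x-k)/H$. Following either one loses exactly $x$ at every posterior.

For small $k$, $x<\bar k$ and $x/H<\mu^\circ<1-x/A$. Let $a_x$ attack blindly on $[0,x/H]$ and abstain on $(1-x/A,1]$. In between it uses the perfect test, except at $\mu^\circ$, where it uses the second test. These choices are optimal, and
\[
P(\Pi,a_x)=S(1-x/A).
\]

Against $a_x$, an informed defender could place genuine mass $g=(q-2\mu^\circ)(1-1/J)x/A$ at posterior $1-(1-1/J)x/A$, and all other genuine objects at $\mu^\circ$. The two pools require at most $q-2\mu^\circ$ and $2\mu^\circ$ traps, so this is feasible for small $k$. Since $x-k\geq(1-1/J)x$,
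\[
P^*(a_x)\geq g+(1-q-g)\frac{x-k}{A}
\geq(1-1/J)(1-2\mu^\circ-g)\frac xA=(1-o(1))\frac xA,
\]
uniformly in $x$ and $\Pi$. Hence $S(1-x/A)\geq(1-o(1))\rho_k(\Pi)\,x/A$. Changing variables in \eqref{eq:budget} gives
\[
q\geq(1-o(1))\rho_k(\Pi)\int_{kJ}^{1/J}\frac{dx}{x}
=(1-o(1))\rho_k(\Pi)(J-2\ln J),
\]
as required.
\end{proof}

\noindent The second diagnostic and its tie-breaking rule serve only to obtain the constant $q$. With perfect tests alone, $P^*(a_x)\geq g$, and the same calculation gives $\rho_k(\Pi)\leq(1+o(1))/\ln(1/k)$.

\subsection{Proposition \ref{prop:maxmin}}

\begin{proof}
The defender's payoff is $-L(1-q)+BT+LP$. The maximum in \eqref{eq:maxmin} is attained. Indeed, $b$ and $\lambda$ are bounded because $m<n$. If $z\to1$ along a maximising sequence, then $\tau(z)\to\infty$ forces $\lambda\to0$, and the limiting value is attained with $\lambda=0$.

The stated design has $T=mb$. By Corollary~\ref{cor:step}, $\int_m^1(1-\alpha)=1-n$, so its protection is at least $\lambda[(1-n)-(1-z)]=\lambda(z-n)$. It thus guarantees the stated value.

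To see that no design does better, let $D(g,t)$ be the value of \eqref{eq:maxmin} with right-hand sides $(g,t)\geq0$. In the variables $(b,\lambda,\lambda z)$, the objective and the first constraint are linear. The second constraint is convex, because $\lambda\tau(z)$ is the perspective of the convex function $\tau$. Thus $D$ is concave. It is also non-decreasing and homogeneous of degree one. A supergradient at $(1-q,q)$ therefore supplies $\eta_G,\eta_D\geq0$ such that $D(g,t)\leq\eta_Gg+\eta_Dt$ for all $(g,t)\geq0$, with equality at $(1-q,q)$.

Put $u(\mu)=\eta_G+\eta_D\mu/(1-\mu)$. Evaluating this inequality at $(1-m,m)$ and at $(z-m,\tau(z))$ gives
\begin{equation}
Bm\leq\eta_G(1-m)+\eta_Dm,\qquad L(z-n)\leq\int_m^zu\,d\mu.
\label{eq:dual}
\end{equation}
The second inequality holds for all $z\in[m,1]$: it is trivial below $n$ and follows at one by taking limits.

Since $u$ is non-decreasing, there is $z^*\in[m,1]$ with $u\leq L$ on $(m,z^*)$ and $u\geq L$ on $(z^*,1)$. By \eqref{eq:dual},
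\[
\int_m^1\min\{1,u/L\}\,d\mu\geq(z^*-n)+(1-z^*)=1-n.
\]
Scale $\min\{1,u/L\}$ down until its integral is $1-n$, and let the result be $1-\alpha$ on $(m,1)$. Set $\alpha=1$ on $[0,m]$ and $\alpha(1)=0$. Corollary~\ref{cor:step} provides an attacker with this $\alpha$ and the given alert curve. For that attacker,
\[
B\mu\beta(\mu)+L(1-\mu)[1-\alpha(\mu)]\leq\eta_G(1-\mu)+\eta_D\mu
\quad\text{for all }\mu\in[0,1].
\]
On $[0,m]$, both sides are affine and the inequality holds at the endpoints. On $(m,1)$, it follows from $L(1-\alpha)\leq u$. At one, the left side is zero. Integrating against any design gives $BT+LP\leq D(1-q,q)$.

Finally, compare the two uses of a unit of genuine mass in \eqref{eq:maxmin}. At posterior $m$ it earns $Bm/(1-m)$. On the ladder it requires more traps and earns $L(z-n)/(z-m)$, which increases to $LHm/[A(1-m)]$ as $z\uparrow1$. If $BA\geq LH$, moving the ladder's genuine objects to $m$ is feasible and loses nothing. If $BA<LH$ and $q>m$, the best solution with $\lambda=0$ has $b=(1-q)/(1-m)$ and leaves traps unused. Moving a sufficiently small genuine mass to a ladder with $z$ near one is then feasible and strictly better.
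\end{proof}

\subsection{Corollary \ref{cor:repeated}}

\begin{proof}
Let $X_i$ equal $w(\mu_i)$ if encounter $i$ raises an alert at posterior $\mu_i$, $-1$ if it compromises a genuine object, and zero otherwise. Then $\widehat C_N-C_N=\sum_{i\leq N}X_i$. Conditional on the past and on the current attacker, $X_i$ has mean $\int w\beta\,d\PD-G=0$ and second moment $\int w^2\beta\,d\PD+G\leq\int w^2\,d\PD+1$. The $X_i$ are therefore bounded martingale differences, and their second moments add.
\end{proof}

\subsection{Proposition \ref{prop:stakes}}

\begin{proof}
For a single attacker, let
\[
U(s,y)\triangleq\max_{(\alpha,\beta,\kappa)}\bigl\{(1-\mu)(A+s)\alpha+\mu(y-H)\beta-\kappa\bigr\},
\]
where the maximum is over its plans and $\kappa$ is the expected testing cost at the fixed posterior. The function $U$ is convex and Lipschitz. Any optimal plan supplies the subgradient $((1-\mu)\alpha,\mu\beta)$. At $y=Y$, attack is strictly profitable in both states, so $\alpha=\beta=1$. Computing $U(\eta,Y)-U(0,0)$ along the two routes around the rectangle $[0,\eta]\times[0,Y]$ gives
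\[
(1-\mu)\int_0^\eta\alpha(s,0)\,ds+\mu\int_0^Y\beta(\eta,y)\,dy
=\mu\int_0^Y\beta(0,y)\,dy+(1-\mu)\eta\,\beta(0,Y).
\]
No coefficient depends on the attacker. Integrate over the population and divide by $(1-\mu)\eta$.
\end{proof}

\newpage
\end{document}
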